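# Dual Coordinate Descent with a Stale Model: Small Sketches Give Serial Progress on Every Data Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dual coordinate descent may diverge when it reads a stale model, and on correlated data a constant delay is enough. In this work, we remove the dependence on the correlation. For uniformly sampled coordinates and a delay of order $\tau$, we correct the stale gradient by sketches of total size $O(\tau)$ and take full steps. Steps are committed in a fixed order, but all operations on the model leave the sequential path. On every data set, and up to a start-up term, the expected decrease is a constant fraction of what exact steps from the same iterates would give. Larger sketches bring this fraction arbitrarily close to one. For delays up to the number of instances, we obtain the serial linear rate, within a constant factor, for smooth losses and an $O(1/T)$ duality gap for the hinge loss. We also prove a converse. If the summary of recent updates does not depend on the next coordinate, then every step rule needs $\Omega(\tau)$ bits to keep a constant fraction of the decrease.

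**Keywords:** dual coordinate descent, linear classification, stale gradients, sketching

## 1. INTRODUCTION

Dual coordinate descent (CD) [12, 17] is a standard method for linear classification. Each step reads the model vector and then writes to it, so consecutive steps are hard to overlap. Attempts to overlap them fall into three groups.

1. Methods that ignore concurrent updates. Mini-batch CD [18] compensates by shortening its steps. Asynchronous CD [4, 13, 14, 20] needs a data-dependent bound on the delay, which is a constant in the worst case.
2. Methods that account for concurrent updates exactly [8]. They compute inner products between instances, so the work grows with the number of overlapped steps.
3. Methods that keep updates serial. Chiang, Lee and Lin [6] use parallel gradient evaluations to select coordinates for one thread to update. This helps when few coordinates need to change.

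In the experiments of [6], asynchronous CD diverged on all three dense data sets with 16 cores. The authors left open how to modify it effectively so that it is guaranteed to converge. Behind their question is a more basic one: how much must a CD step know about the steps just before it?

We show that on every data set, $O(\tau)$ numbers about the last $\tau$ steps are enough, and a step can use them in $O(\tau)$ time. For summaries independent of the next coordinate, $\Omega(\tau)$ bits are necessary. The upper bound rests on a property of dual CD itself. In $h$ random steps, the squared displacement of the model grows like $h$ rather than $h^2$, however correlated the instances are.

Section 2 explains the difficulties caused by a stale model, and Section 3 presents the method. Its convergence and its running time in an idealized machine model are given in Section 4. Section 5 contains the lower bound, and Section 6 discusses limitations. All proofs are in the supplementary materials after the references.

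## 2. DUAL CD AND DIFFICULTIES CAUSED BY A STALE MODEL

### 2.1 The Problem and the Serial Method

Given $(x_i,y_i)\in R^n\times\{-1,+1\}$, $i=1,\dots,l$, let $a_i=y_ix_i$, $L_i=\|a_i\|^2>0$ and $R^2=\max_iL_i$. We consider

$$
\min_\alpha\ f(\alpha)=\frac12\|w\|^2+\sum_{i=1}^l\psi_i(\alpha_i),\qquad w=\sum_{i=1}^l\alpha_ia_i. \tag{1}
$$

Each $\psi_i$ is closed, proper and convex, and the minimum $f^*$ is assumed to be attained. We call $\alpha$ feasible if $f(\alpha)<\infty$. The usual losses correspond to the following choices, where $\gamma$ is the strong convexity constant of $\psi_i$.

| Loss | $\psi_i(s)$ | Domain | $\gamma$ |
|---|---|---|---|
| $l1$ (hinge) | $-s$ | $[0,C]$ | $0$ |
| $l2$ | $s^2/(4C)-s$ | $[0,\infty)$ | $1/(2C)$ |
| logistic | $s\log s+(C-s)\log(C-s)$ | $[0,C]$ | $4/C$ |

Lasso and non-negative least squares also have the form (1). The primal objective and the duality gap are

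$$
\mathcal P(w)=\frac12\|w\|^2+\sum_i\psi_i^*(-a_i^Tw),\qquad \Gamma(\alpha)=\mathcal P(w)+f(\alpha)\ge f(\alpha)-f^*.
$$

Throughout, the indices $i_0,i_1,\dots$ are independent and uniform. We write $\alpha^t$ and $w^t$ for the vectors in (1) after $t$ steps. Given $i=i_t$ and a number $m$, a CD step adds to $\alpha_i$ the value

$$
d_t=\arg\min_d\ \Big\{md+\frac{L_i}2d^2+\psi_i(\alpha_i^t+d)\Big\}. \tag{2}
$$

The serial method uses $m=a_i^Tw^t$. Define

$$
\phi_i(\alpha)=f(\alpha)-\min_df(\alpha+de_i),\qquad \phi(\alpha)=\frac1l\sum_i\phi_i(\alpha).
$$

Thus $\phi(\alpha)$ is the expected decrease of one exact step from $\alpha$. Standard analyses of the serial method proceed by bounding $\phi$ from below.

### 2.2 Difficulties of Existing Approaches

A thread that reads $w^{t-\tau}$ misses the term

$$
a_i^T(w^t-w^{t-\tau})=\sum_{u=t-\tau}^{t-1}d_u\,a_i^Ta_{i_u}. \tag{3}
$$

#### 2.2.1 Ignoring the Missing Term

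Suppose all $a_i$ equal one unit vector and $\psi_i(s)=-s$ on the real line. With $\tau=2$, the gradient satisfies $G_{t+1}=G_t-G_{t-2}$. This recurrence has characteristic roots of modulus about $1.15$, so it is unstable.

In general, asynchronous CD has linear speedup for delays of order $\sqrt l\,L_{\max}/L_{\rm res}$ [4], and this order is tight in the worst case [5]. Here $L_{\max}$ is the largest diagonal entry of the Gram matrix, and $L_{\rm res}$ is its largest column norm. The allowed delay is therefore $O(1)$ if a constant fraction of the instances share a strong common direction.

Momentum helps up to a point. Let $\gamma>0$ and $\kappa=lR^2/\gamma$. Accelerated methods with batches of size $\tau$ process $\tilde O(l+\sqrt{l\kappa}+\tau\sqrt\kappa)$ instances in the worst case [1]. For $\kappa\ge l$, the last term dominates once $\tau>\sqrt l$.

#### 2.2.2 Computing the Missing Term

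The sum (3) can be evaluated from precomputed values $a_i^Ta_{i_u}$, as in [8]. Each step then needs about $\tau$ inner products instead of one. If $\tau$ is the number of threads, the extra work cancels the gain.

## 3. A SKETCH-CORRECTED DUAL CD METHOD

Section 2 suggests three requirements.

1. The step (2) is not shortened.
2. No assumption is made on the correlation between instances.
3. The cost of processing recent information does not depend on $n$.

### 3.1 The Main Idea

We estimate (3) by CountSketch [3, 22]. This random linear map $S:R^n\to R^k$ multiplies each feature by a random sign and adds it to a random bucket. For fixed vectors $a$ and $v$,

$$
E[(Sa)^TSv]=a^Tv,\qquad E\big[((Sa)^TSv-a^Tv)^2\big]\le\frac2k\|a\|^2\|v\|^2. \tag{4}
$$

Three issues remain.

First, the error depends on the displacement of the model. The triangle inequality suggests that its square after $h$ steps is of order $h^2\phi$, which would require $k\approx h^2$. Lemma 2 in the supplementary materials shows that the order is $h\phi$. For the serial method it gives

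$$
E\|w^{s+h}-w^s\|^2\le4h\,E\phi(\alpha^s).
$$

Second, (4) requires $v$ to be independent of $S$, but steps computed with $S$ depend on $S$. We therefore give each block of steps its own sketch, which is read only after the block has ended.

Third, a large sketch takes time to read and write. We use short blocks with small sketches for the recent past, and longer blocks for the more distant past.

### 3.2 The Algorithm

Let $\tau=2^J$ with $J\ge1$. A block of level $j$ is a set of steps $[q2^j,(q+1)2^j)$, where $q\ge0$ is an integer. Each block $B$ of level $j<J$ has an independent CountSketch $S_B$ with $k_j$ buckets. For $0\le j\le J$, define

$$
s_j(t)=2^j\max\big(0,\lfloor(t+1)/2^j\rfloor-1\big).
$$

Then $s_0(t)=t$, and $[s_{j+1}(t),s_j(t))$ consists of at most two blocks of level $j$. Let $\mathcal B(t)$ be the set of these blocks over all $j<J$. They partition $[s_J(t),t)$.

**Algorithm 1** Sketch-corrected dual CD

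1. Specify a feasible $\alpha^0$, and let $z_B=0$ for every block $B$.
2. For $t=0,1,\dots$, with $i=i_t$:
   - (a) Set $m\leftarrow a_i^Tw^{s_J(t)}$.
   - (b) For each $B\in\mathcal B(t)$, from the highest level down, set $m\leftarrow m+(S_Ba_i)^Tz_B$.
   - (c) Obtain $d_t$ from (2) and set $\alpha_i\leftarrow\alpha_i+d_t$.
   - (d) For each block $B\ni t$, from level $0$ to level $J-1$, set $z_B\leftarrow z_B+d_tS_Ba_i$.
   - (e) Add $d_ta_i$ to the model.

After the first $\tau$ steps, the model read in line (a) misses between $\tau-1$ and $2\tau-2$ updates. A sketch of level $j$ read in line (b) contains only updates that are at least $2^j$ steps old. Hence the expensive operations are the least urgent ones, and different threads can overlap them.

If an input is not ready, the thread waits for it. The iterates thus do not depend on timing, and we need no assumption that delays are independent of the sampled indices.

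### 3.3 Relation with Earlier Techniques

The closest works are [8], which evaluates (3) exactly, and SymSGD [15], which uses random projections to combine models trained by different threads. In [23], stale gradients are corrected by an approximate Hessian. Sketching only the quadratic part of a sub-problem is the idea behind the iterative Hessian sketch [16], and sketches are used inside synchronous block solvers in [7]. To our knowledge, none of these works gives a data-independent guarantee for full CD steps with a stale model and $O(\tau)$ recent numbers.

Blocks whose lengths double with their age are known from low-latency convolution [10]. Drawing new sketches to avoid adaptivity is known from robust streaming [2].

## 4. CONVERGENCE PROPERTIES AND PARALLEL IMPLEMENTATION

### 4.1 Convergence

Let

$$
F_t=Ef(\alpha^t)-f^*,\qquad p_t=E\phi(\alpha^t),\qquad A=\min(F_0,\tau p_0).
$$

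The serial method satisfies $F_t-F_{t+1}=p_t$. Our main theorem shows that Algorithm 1 makes nearly the same progress under any slowly growing weights.

**Theorem 1** *Consider any problem (1) and any $\tau=2^J$. Let $0<\eta\le1/2$ and assume*

$$
\sum_{j=0}^{J-1}\frac{2^j}{k_j}\le\frac\eta{200}. \tag{5}
$$

*Let $\{\lambda_t\}$ be positive and non-decreasing, with $\lambda_{t+3\tau}\le2\lambda_t$. Then for every $T$, Algorithm 1 satisfies*

$$
\sum_{t<T}\lambda_t(F_t-F_{t+1})\ \ge\ (1-\eta)\sum_{t<T}\lambda_tp_t-\eta\lambda_0A. \tag{6}
$$

Condition (5) does not involve the data. Two choices that satisfy it are of interest.

- With $k_j=\lceil500\sqrt{2^j\tau}/\eta\rceil$, each step reads and writes $O(\tau/\eta)$ shared sketch entries.
- With $k_j=\lceil400(j+1)^22^j/\eta\rceil$, for every $2\le h<\tau$ only $O(h\log^2h/\eta)$ of the entries read depend on the last $h$ steps.

Lower bounds on $\phi$ now give rates, as they do for the serial method.

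**Theorem 2** *Assume (5) with $\eta\le1/2$.*

*(a) If $\phi(\alpha)\ge\mu(f(\alpha)-f^*)$ for all feasible $\alpha$, where $\mu>0$, then*

$$
F_T\le2(1-\nu)^TF_0,\qquad \nu=\min\Big((1-\eta)\mu,\ \frac1{6\tau}\Big).
$$

*If $\gamma>0$, we can take $\mu=1/(l+\kappa)$ with $\kappa=lR^2/\gamma$. For the $l1$ loss, a data-dependent $\mu>0$ exists.*

*(b) For the $l1$ loss, let $\alpha^0=0$ and $t_0=\max(6l,8\tau)$. Draw $\hat t\in\{0,\dots,T-1\}$ with probability proportional to $\hat t+t_0$. Then*

$$
\frac{E\,\Gamma(\alpha^{\hat t})}{Cl}\le\frac{18\,ClR^2}{T}+\frac{3t_0^2}{T^2}.
$$

For smooth losses and $\tau\le l$, part (a) gives the serial bound of $O((l+\kappa)\log(1/\varepsilon))$ steps [17]. In part (b), the leading term has the serial order and does not contain $\tau$.

Algorithm 1 can also serve as the inner solver of an accelerated method.

**Corollary 1** *Assume (5) with $\eta\le1/2$, $\gamma>0$ and $\tau\le l$. Algorithm 1, inside the outer loop of [9] when $\kappa\ge2l$, reduces the primal error by a factor $\varepsilon$ with probability $1-\delta$ in $\tilde O(l+\sqrt{l\kappa})$ steps. Here $\tilde O$ hides logarithms of $l$, $\kappa$, $1/\varepsilon$ and $1/\delta$.*

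The term $\tau\sqrt\kappa$ of Section 2.2.1 has disappeared.

### 4.2 Running Time

We consider an idealized machine with $P$ workers and one master. Arithmetic, hashing and memory accesses, including concurrent atomic additions, take unit time. A value written by one thread becomes visible to the others after a latency $\Lambda\ge1$. Memory is initially zero, and $w^0$ and the random seeds are available to all threads.

**Theorem 3** *Assume that each instance has at most $\bar n$ non-zeros and that (2) takes constant time. Let $\tau=2^J$ be the smallest power of two that is at least $\max(P,4\sqrt\Lambda)$, and let $k_j=400J2^j$. Then (5) holds with $\eta=1/2$, and the machine runs $T$ steps of Algorithm 1 in time*

$$
O\Big((T+\tau)\Big(\frac{\bar n}P+\sqrt\Lambda\Big)\log\tau\Big).
$$

If instances have about $\bar n$ non-zeros, $T\ge\tau$ and $P\le\bar n/\sqrt\Lambda$, the speedup per step is $\Omega(P/\log\tau)$. Denser data therefore allow more threads.

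For comparison, splitting each inner product among the threads costs at least $\bar n/P+\Lambda$ per step. Exact Gram blocks of size $h$ cost about $h\bar n/P+\Lambda/h$. When $\bar n/P=\sqrt\Lambda$, these two costs are of order $\Lambda$ and at least $\Lambda^{3/4}$, while ours is $O(\sqrt\Lambda\log\tau)$.

## 5. A LOWER BOUND ON RECENT INFORMATION

We now ask whether a smaller summary could work, perhaps with damping or momentum.

A *$(\tau,k)$-method* changes only $\alpha_{i_t}$ at step $t$ and keeps $\alpha$ feasible. The change may be any function of the following:

- the data, the step number and a random seed;
- the index $i_t$ and the current value of $\alpha_{i_t}$;
- all indices $i_u$ with $u<t-\tau$, which determine the iterates up to $\alpha^{t-\tau}$;
- a $k$-bit message $M_t$, computed from the data, the seed and $i_0,\dots,i_{t-1}$.

Computation is unrestricted. The message, like our sketches, does not depend on $i_t$.

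**Theorem 4** *Let $T\ge\tau\ge k\ge1$. There is an $l2$-loss SVM problem with unit-norm instances and $C=1/2$ on which every $(\tau,k)$-method started at $\alpha^0=0$ satisfies*

$$
F_0-F_T\le\Big(384\Big(\frac k\tau\Big)^{1/10}+\frac{16\tau}T\Big)\sum_{t<T}p_t.
$$

On this problem $p_0=1/4$ and $p_t\ge1/16$. Theorem 1 with $\lambda_t=1$ therefore gives

$$
F_0-F_T\ge\Big(1-\eta-\frac{4\eta\tau}T\Big)\sum_{t<T}p_t
$$

for Algorithm 1. So, to keep a constant fraction of the available decrease over a long run, $O(\tau)$ real numbers are sufficient and $\Omega(\tau)$ bits are necessary. Theorem 4 can be applied with any age $h$ in place of $\tau$, so the nearly linear growth of the sketch size with age is also necessary in this sense.

## 6. DISCUSSION AND CONCLUSIONS

### 6.1 Limitations

Algorithm 1 has no barriers, but it is not lock-free, and a stalled thread eventually delays the others. Theorem 3 ignores memory contention and bandwidth. The constants in (5) are large, we assume exact arithmetic, and we report no experiments. The analysis covers independent sampling, but not cyclic orders or shrinking.

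Theorem 4 concerns the efficiency of the steps along a method's own iterates. It does not bound the training time of arbitrary algorithms.

### 6.2 Conclusions

We have shown that correlation among instances need not limit the delay that dual CD tolerates. Sketches of size proportional to the delay let full steps make nearly serial progress on every data set. Among summaries independent of the next coordinate, this linear growth cannot be avoided.

# Supplementary Materials

## I. PROOF OF THEOREM 1

For a feasible $\alpha$, define

$$
g_i(d;\alpha)=d\,a_i^Tw+\psi_i(\alpha_i+d)-\psi_i(\alpha_i).
$$

This function is convex in $d$ and vanishes at $0$. Expanding the square in (1) gives

$$
f(\alpha+\beta)-f(\alpha)=\frac12\Big\|\sum_i\beta_ia_i\Big\|^2+\sum_ig_i(\beta_i;\alpha). \tag{7}
$$

In particular,

$$
g_i(d;\alpha)\ge-\phi_i(\alpha)-\frac{L_i}2d^2\quad\text{for all }d. \tag{8}
$$

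At an optimum $\alpha^*$, every $g_i(\cdot\,;\alpha^*)$ is non-negative. Hence (7) implies

$$
\tfrac12\|w-w^*\|^2\le f(\alpha)-f^*. \tag{9}
$$

Let $r_t=m-a_{i_t}^Tw^t$ be the error in the value of $m$ used at step $t$, and let $D_t=f(\alpha^t)-f(\alpha^{t+1})$. The first two lemmas hold for arbitrary indices and errors.

**Lemma 1** *With $i=i_t$,*

$$
D_t\ge\phi_i(\alpha^t)-\frac{r_t^2}{2L_i}\qquad\text{and}\qquad D_t\ge\frac{L_i}4d_t^2-\frac{r_t^2}{L_i}.
$$

*Proof.* Let $h(d)=f(\alpha^t+de_i)-f(\alpha^t)$. The step $d_t$ minimizes the $L_i$-strongly convex function $h(d)+r_td$. So for every $d$,

$$
D_t=-h(d_t)\ge-h(d)+r_t(d_t-d)+\frac{L_i}2(d_t-d)^2.
$$

Taking $d$ to minimize $h$ gives the first inequality. Taking $d=0$ and using $r_td_t\ge-L_id_t^2/4-r_t^2/L_i$ gives the second. ∎

**Lemma 2** *For all $s\le s'$,*

$$
\|w^{s'}-w^s\|^2\le4\sum_{t=s}^{s'-1}\phi_{i_t}(\alpha^s)+2\sum_{t=s}^{s'-1}\frac{r_t^2}{L_{i_t}}.
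$$

*Proof.* Let $\beta=\alpha^{s'}-\alpha^s$. Suppose that index $i$ occurs $N\ge1$ times in $[s,s')$. By convexity, (8) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
g_i(\beta_i;\alpha^s)&\ge2N\,g_i\Big(\frac{\beta_i}{2N};\alpha^s\Big)\ge-2N\phi_i(\alpha^s)-\frac{L_i\beta_i^2}{4N}\\
&\ge-2N\phi_i(\alpha^s)-\frac{L_i}4\sum_{t:\,i_t=i}d_t^2.
\end{aligned}
$$

Insert this in (7), whose left side is $-\sum_tD_t$. We obtain

$$
\frac12\|w^{s'}-w^s\|^2\le2\sum_t\phi_{i_t}(\alpha^s)+\sum_t\Big(\frac{L_{i_t}}4d_t^2-D_t\Big).
$$

The second inequality of Lemma 1 completes the proof. ∎

Let $v_t=E[r_t^2/L_{i_t}]$. It is finite because each step depends on finitely many discrete random choices. In Lemma 2, every $\phi_{i_t}$ is evaluated at the starting point $\alpha^s$, which is independent of $i_s,i_{s+1},\dots$. Taking expectations in both lemmas gives

$$
F_t-F_{t+1}\ge p_t-\frac{v_t}2, \tag{10}
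$$

$$
E\|w^{s'}-w^s\|^2\le4(s'-s)p_s+2\sum_{t=s}^{s'-1}v_t. \tag{11}
$$

For a block $B$, let $\Delta_B=\sum_{u\in B}d_ua_{i_u}$, and let $k_B$ be the size of its sketch.

**Lemma 3** *We have $v_t\le\sum_{B\in\mathcal B(t)}(2/k_B)\,E\|\Delta_B\|^2$.*

*Proof.* We first verify (4). Let the signs $\xi_c$ be four-wise independent and independent of the buckets, and let two features share a bucket with probability at most $1/k$. The error in (4) is the sum of $\xi_c\xi_{c'}(a_cv_{c'}+a_{c'}v_c)$ over colliding pairs $c<c'$. Its mean is zero, and its second moment is at most

$$
\frac1k\sum_{c<c'}(a_cv_{c'}+a_{c'}v_c)^2\le\frac2k\|a\|^2\|v\|^2.
$$

When $z_B$ is read, it equals $S_B\Delta_B$. Since $\mathcal B(t)$ partitions $[s_J(t),t)$,

$$
r_t=\sum_{B\in\mathcal B(t)}r_{t,B},\qquad r_{t,B}=a_{i_t}^T(S_B^TS_B-I)\Delta_B.
$$

No step in or before $B$ reads $z_B$. So $\Delta_B$ does not depend on $S_B$, and neither does $r_{t,B'}$ for an earlier block $B'\in\mathcal B(t)$. Condition on all indices and all sketch matrices other than $S_B$. By (4), $r_{t,B}$ has mean zero and second moment at most $2L_{i_t}\|\Delta_B\|^2/k_B$. The cross terms in $E[r_t^2/L_{i_t}]$ therefore vanish, and the claim follows. ∎

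*Proof of Theorem 1.* Consider a block $B=[qb,(q+1)b)$ with $b=2^j\le\tau/2$.

If $q\ge1$, let $B^-$ be the preceding block of the same level. Choose $s\in B^-$ with the smallest $p_s$, so that $bp_s\le\sum_{u\in B^-}p_u$. We write $\Delta_B=(w^{(q+1)b}-w^s)-(w^{qb}-w^s)$ and apply (11) to intervals of lengths at most $2b$ and $b$. This gives

$$
E\|\Delta_B\|^2\le24\sum_{u\in B^-}p_u+8\sum_{u\in B^-\cup B}v_u. \tag{12}
$$

If $q=0$, let $B^-=\emptyset$. Inequality (11) gives $E\|\Delta_B\|^2\le4bp_0+2\sum_{u\in B}v_u$. Inequalities (9) and (10) give $E\|\Delta_B\|^2\le4F_0+4F_b\le8F_0+2\sum_{u\in B}v_u$. Hence

$$
E\|\Delta_B\|^2\le8A+2\sum_{u\in B}v_u. \tag{13}
$$

By the definition of $s_j$, we have $B\in\mathcal B(t)$ only if $(q+2)b\le t+1<(q+4)b$. So at most $2b$ steps read $B$. Each of them satisfies $0<t-u<5b\le3\tau$, and thus $\lambda_t\le2\lambda_u$, for all $u\in B^-\cup B$.

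Let $V=\sum_{t<T}\lambda_tv_t$, $\Phi=\sum_{t<T}\lambda_tp_t$ and $\sigma=\sum_j2^j/k_j$. Multiply Lemma 3 by $\lambda_t$, sum over $t<T$, and use (12) and (13). At each level, a step lies in one set $B^-$ and in at most two sets $B^-\cup B$. Therefore

$$
V\le\sum_j\frac2{k_j}\cdot2^{j+1}\cdot2\,\big(8\lambda_0A+24\Phi+16V\big)=\sigma\big(64\lambda_0A+192\Phi+128V\big).
$$

By (5), $128\sigma\le1/2$ and $192\sigma\le\eta$, so $V/2\le\eta(\Phi+\lambda_0A)$. Summing (10) with the weights $\lambda_t$ gives (6). ∎

## II. PROOFS OF THEOREM 2 AND COROLLARY 1

**Bounds on $\phi$.** We recall the argument of [17]. Let $\beta_i$ minimize $g_i(\cdot\,;\alpha)$. Then $\Gamma(\alpha)=-\sum_ig_i(\beta_i;\alpha)$. For $s\in[0,1]$, the trial step $s\beta_i$ gives

$$
\phi_i(\alpha)\ge-s\,g_i(\beta_i;\alpha)+\frac s2\big(\gamma(1-s)-sR^2\big)\beta_i^2.
$$

If $\gamma>0$, the choice $s=\gamma/(\gamma+R^2)$ yields

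$$
\phi(\alpha)\ge\frac{\Gamma(\alpha)}{l+\kappa}. \tag{14}
$$

For the $l1$ loss, $|\beta_i|\le C$, so

$$
\phi(\alpha)\ge\frac sl\,\Gamma(\alpha)-\frac{s^2C^2R^2}2. \tag{15}
$$

For the $l1$ loss, there is also a constant $c_0>0$ with $f(\alpha)-f^*\ge c_0\|\alpha-\alpha^*\|^2$ for all feasible $\alpha$, where $\alpha^*$ is the nearest optimum [11, 21]. The trial steps $s(\alpha_i^*-\alpha_i)$ and (7) give

$$
l\phi(\alpha)\ge s(f(\alpha)-f^*)-\tfrac12s^2R^2\|\alpha-\alpha^*\|^2.
$$

Taking $s=\min(1,c_0/R^2)$, we get $\mu=s/(2l)$.

**Part (a).** Let $\lambda_t=(1-\nu)^{-t}$. These weights are admissible because $\nu\le1/(6\tau)$. Since $(1-\eta)p_t\ge\nu F_t$, inequality (6) gives

$$
-\eta F_0\le\sum_{t<T}\lambda_t\big((1-\nu)F_t-F_{t+1}\big)=(1-\nu)F_0-\lambda_{T-1}F_T.
$$

The claim follows from $\eta\le1-\nu$.

**Part (b).** Let $\lambda_t=(t+t_0)^2$. These weights are admissible because $t_0\ge8\tau$. Write $\Gamma_t=E\Gamma(\alpha^t)\ge F_t$. By summation by parts, the left side of (6) is at most $t_0^2F_0+2\sum_{t<T}(t+t_0)\Gamma_t$. By (15) with $s=6l/(t+t_0)$,

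$$
\tfrac12\lambda_tp_t\ge3(t+t_0)\Gamma_t-9l^2C^2R^2.
$$

Hence (6) implies

$$
\sum_{t<T}(t+t_0)\Gamma_t\le\tfrac32t_0^2F_0+9Tl^2C^2R^2.
$$

Finally, $\sum_{t<T}(t+t_0)\ge T^2/2$ and $F_0\le\Gamma(0)=Cl$. ∎

**Corollary 1.** Given a primal point $u$, start Algorithm 1 at $\alpha_i^0=(\psi_i^*)'(-a_i^Tu)$. Because $\mathcal P$ is $(1+\kappa)$-smooth,

$$
F_0\le\mathcal P(u)+f(\alpha^0)=\tfrac12\|\nabla\mathcal P(u)\|^2\le(1+\kappa)(\mathcal P(u)-\mathcal P^*).
$$

By (14), $\mathcal P(w)-\mathcal P^*\le\Gamma(\alpha)\le(l+\kappa)(f(\alpha)-f^*)$. Theorem 2(a) with $\tau\le l$ then gives

$$
E\,\mathcal P(w^T)-\mathcal P^*\le2(l+\kappa)^2e^{-T/(6(l+\kappa))}\big(\mathcal P(u)-\mathcal P^*\big). \tag{16}
$$

If $\kappa<2l$, Markov's inequality finishes the proof.

Otherwise let $\theta=\kappa/l\ge2$. We use the following result of [9] for a $1$-strongly convex $\mathcal P$. Suppose that, for any $z$, an oracle started at $z$ reduces the error of $\mathcal P(\cdot)+\frac\theta2\|\cdot-z\|^2$ by the factor $4(2\theta+1)^{3/2}$. Then $O(\sqrt\theta\log(1/\varepsilon))$ calls reduce the error of $\mathcal P$ by the factor $\varepsilon$.

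After shifting and rescaling $w$, each sub-problem is the primal of a problem (1). Its instances are $a_i/\sqrt{1+\theta}$, and a linear term is added to each $\psi_i$. Its value of $\kappa$ is thus at most $l$. By (16), Markov's inequality and a union bound, $\tilde O(l)$ steps per call suffice. The total is $\tilde O(l\sqrt\theta)=\tilde O(\sqrt{l\kappa})$. ∎

## III. PROOF OF THEOREM 3

We have $\sum_j2^j/k_j=1/400$, which is (5). Let $H=cJ(\bar n/P+\sqrt\Lambda)$ for a large constant $c$. We describe a schedule that starts at time $-\tau H$ and commits one step every $H$ time units.

**The master.** During $[tH,(t+1)H)$, the master performs line (c) of step $t$, together with lines (b) and (d) for the levels with $2^j<4\sqrt\Lambda$. This takes $O(J\sqrt\Lambda)\le H$ operations.

**The workers.** We use $\tau$ virtual workers. They share the $P$ physical workers, with a slowdown of at most $2\tau/P$. Step $t$ is assigned to virtual worker $t\bmod\tau$. We regard the model as level $J$.

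- During $[(t-\tau/2)H,(t-\tau/4)H)$, the worker computes the at most $3J$ sketches of $a_{i_t}$ that the step needs.
- For each level with $b=2^j\ge4\sqrt\Lambda$, it reads during $[(t-b/4)H,(t-b/8)H)$ and sends the resulting inner products to the master.
- For the same levels, it writes during $[(t+1+b/8)H,(t+1+b/4)H)$.

These intervals are disjoint and span at most $\tau H$.

Each task fits in its interval. Sketching costs $O(J(\bar n+\tau))$ and the model operations cost $O(\bar n)$. Since $\tau/P\le10\sqrt\Lambda$, both fit after the slowdown. Workers handle a level $j<J$ only if $\tau<2P$. In that case the slowdown is constant, and $O(k_j)$ operations fit in time $2^jH/8$.

**Dependencies.** For worker levels, $bH/8\ge\Lambda$. So all values sent between the worker and the master arrive in time. At such a level, step $t$ reads only updates $u\le t-b$. Since $b\ge4$, they are written by time $(t-b/2)H$ and are visible before the read starts.

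**Versions of the model.** We keep three copies of the model, each initially $w^0$. For $t\in[q\tau,(q+1)\tau)$, the worker adds the updates of steps $t$, $t-\tau$ and $t-2\tau$, where these exist, to copy $(q+1)\bmod3$. This copy becomes $w^{(q+1)\tau}$. Its previous version is last read before time $q\tau H$, and the writes start after that time. Hence line (a) always reads the required version. ∎

## IV. PROOF OF THEOREM 4

As in control under communication constraints [19], the idea is that progress injects noise into $w$, and a short message cannot cancel it. By conditioning on the seed, we may assume that the method is deterministic.

**The data.** Let $\rho=(\tau/k)^{1/5}$ and $n=\lceil\tau/\rho\rceil$, so that $\tau/n\le\rho$ and $n/\tau\le2/\rho$. For each feature $c\le n$, take $N=\lceil4T\tau^2\rho\rceil$ copies of the pair $(e_c,+1),(e_c,-1)$. With $C=1/2$,

$$
f(\alpha)=\tfrac12\|w\|^2+\tfrac12\|\alpha\|^2-\sum_i\alpha_i,\qquad\alpha\ge0.
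$$

Drawing $i_t$ means drawing a pair $\pi_t$, with feature $c_t$, and an independent uniform label $y_t$. The step adds $y_td_t$ to $w_{c_t}$.

If $\alpha_i=0$, then $\phi_i=\max(0,1-y_iw_c)^2/4$. During the run, at least half of the pairs of each feature remain untouched. Hence $\phi(\alpha^t)\ge(1+\|w^t\|^2/n)/16$. Define

$$
U=\frac1n\sum_{t<T}E\|w^t\|^2,\qquad Z=E\|w^T\|^2.
$$

Then

$$
\sum_{t<T}p_t\ge\frac{T+U}{16},\qquad F_0-F_T\le\sum_{t<T}Ed_t-\frac Z2. \tag{17}
$$

Because $c_t$ is independent of $w^t$, we have $\sum_tE(w^t_{c_t})^2=U$. By telescoping, $\sum_tE(w^{t+1}_{c_t})^2=U+Z$. Therefore

$$
\sum_{t<T}Ed_t^2\le4U+2Z. \tag{18}
$$

**What the message reveals.** Fix an interval $[s,s')\subseteq[0,T)$ of length at most $\tau$, and let $Y^t=\sum_{u=s}^{t-1}y_ue_{c_u}$. We claim that for $t\in[s,s')$,

$$
\big|E[y_td_tY^t_{c_t}]\big|\le\zeta\sqrt{Ed_t^2},\qquad\zeta=3/\sqrt\rho. \tag{19}
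$$

Let $\mathcal H=(i_0,\dots,i_{s-1},\pi_s,\dots,\pi_{t-1})$, and let $\beta_u=E[y_u\mid\mathcal H,M_t]$ for $s\le u<t$. Given $\mathcal H$, these labels are independent and uniform. Their mutual informations with $M_t$ thus sum to at most $k\ln2$. By Pinsker's inequality,

$$
\sum_uE\beta_u^2\le2k.
$$

Let $N_u$ be the number of steps in $[s,t)$ with feature $c_u$. Then $N_u-1$ is binomial, with mean and variance at most $\rho$. Let $X=\sum_{u:\,c_u=c_t}\beta_u$. The feature $c_t$ is independent of $(\mathcal H,M_t)$. Applying the Cauchy–Schwarz inequality twice and using $\beta_u^4\le\beta_u^2$,

$$
EX^2\le\frac1n\sum_uE[N_u\beta_u^2]\le\frac\rho\tau\Big(2k(1+\rho)+\sqrt{2k\tau\rho}\Big)\le\frac6\rho.
$$

The last step uses $k/\tau=\rho^{-5}$ and $\rho\ge1$.

Consider the event that the pair $\pi_t$ has not been drawn before. It is determined by $(\mathcal H,i_t)$. On this event $\alpha_{i_t}=0$, so $d_t$ is a function of $(\mathcal H,M_t,i_t)$. Conditioning on these variables replaces $Y^t_{c_t}$ by $X$. The event thus contributes at most $\sqrt{6/\rho}\sqrt{Ed_t^2}$ to (19).

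Its complement has probability at most $T/N$, and $|Y^t_{c_t}|\le\tau$. It contributes at most $\tau\sqrt{T/N}\sqrt{Ed_t^2}\le\frac1{2\sqrt\rho}\sqrt{Ed_t^2}$. This proves (19).

**Bounding the progress.** For $t\in[s,s')$,

$$
(w^{t+1})^TY^{t+1}-(w^t)^TY^t=d_t+y_tw^t_{c_t}+y_td_tY^t_{c_t}.
$$

The middle term has mean zero. Also $Y^s=0$ and $E\|Y^{s'}\|^2\le\tau$. Summing and using (19),

$$
\sum_{t=s}^{s'-1}Ed_t\le\sqrt{\tau E\|w^{s'}\|^2}+\zeta\sum_{t=s}^{s'-1}\sqrt{Ed_t^2}.
$$

Apply this to the intervals $[h-\tau,h)\cap[0,T)$ for $h=1,\dots,T+\tau-1$. Each step lies in exactly $\tau$ of them, and exactly $\tau$ of them end at $T$. Sum these inequalities and divide by $\tau$. By the Cauchy–Schwarz inequality and (18),

$$
\begin{aligned}
\sum_{t<T}Ed_t&\le\sqrt{n/\tau}\sqrt{TU}+\sqrt{\tau Z}+\zeta\sqrt{T(4U+2Z)}\\
&\le3\zeta\sqrt{TU}+\sqrt{\tau Z}+\zeta\sqrt{2TZ}.
\end{aligned}
$$

We have $\sqrt{\tau Z}\le\tau+Z/4$ and $\zeta\sqrt{2TZ}\le2\zeta^2T+Z/4$. With (17) and $\zeta\le3$,

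$$
F_0-F_T\le3\zeta\sqrt{TU}+2\zeta^2T+\tau\le\Big(8\zeta+\frac\tau T\Big)(T+U)\le\Big(128\zeta+\frac{16\tau}T\Big)\sum_{t<T}p_t.
$$

Since $128\zeta=384(k/\tau)^{1/10}$, the theorem follows. ∎
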